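# Monotone Near-Zero-Sum Games with Noisy Gradients: The Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Stich and Chatterjee (2025) showed that a strongly monotone game can be solved faster when it is close to zero-sum. Their theorem requires exact gradients. We strengthen it and determine the complexity of their class when each player has its own level of gradient noise. For $L$-smooth utilities, moduli $\mu\le\nu$ and variances $\sigma_1^2,\sigma_2^2$, our algorithm reduces the weighted squared distance to the equilibrium from $R^2$ to $\varepsilon$ with

$$O\left(\frac{L}{\sqrt{\mu\nu}}\log\frac{R^2}{\varepsilon}+\frac{\sigma_1^2}{\mu\varepsilon}+\frac{\sigma_2^2}{\nu\varepsilon}+\Big(\frac{L^4\sigma_2^2}{\mu^3\nu^2\varepsilon}\Big)^{1/5}\right)$$

queries, for every value of the near-zero-sum parameter. We prove a matching lower bound for randomized algorithms. The last term is new even for zero-sum games. It shows that the complexity can be polynomially larger than the sum of the deterministic and statistical costs. The upper bound extends to multiplayer games.

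## 1 Introduction

Monotone games (Rosen, 1965) are a standard setting in which gradient methods find Nash equilibria. If the utilities are $L$-smooth and the two players have moduli $\mu\le\nu$, variational inequality methods halve the error in $O(L/\mu)$ queries (Tseng, 1995). Zero-sum games need only $O(L/\sqrt{\mu\nu})$ (Lin et al., 2020; Kovalev & Gasnikov, 2022). Luo, Stich and Chatterjee (2025) interpolated between these rates, up to logarithms, for games that differ from zero-sum by a convex $\delta$-smooth function.

In applications, utilities are often expectations, so gradients must be sampled. The two players may also sample with very different precision.

The theory for this situation is incomplete. One would expect the complexity to be the deterministic cost plus one estimation cost per player. To our knowledge, no such bound has been proved for general couplings, even when $\delta=0$. We show that it is false and find the correct bound.

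**Our contributions**

- *Main theoretical result.* Theorem 1 gives the rate in the abstract, in a finer form with blockwise smoothness constants and separate counts for the two parts of the game. Its noiseless case removes both the $\delta$-dependent term and one logarithm from the theorem of Luo et al. (2025).
- *Matching lower bound.* Theorem 2 shows that this rate is optimal up to an absolute constant. Noise in the gradient of the better-conditioned player obstructs the acceleration of the other player.
- *Application.* We extend the upper bound to a class of games with any number of players.

## 2 Definitions, previous results, and the stochastic problem class

### 2.1 Basic definitions

Player 1 maximizes $u_1(x,y)$ over $x\in X$, and Player 2 maximizes $u_2(x,y)$ over $y\in Y$. The sets are nonempty, closed and convex in Euclidean spaces. They need not be bounded, and projections onto them are free. Put $Z=X\times Y$. Following Luo et al. (2025), we write

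$$u_1=-g-h,\qquad u_2=-g+h,\qquad \mathcal F=\nabla g+(\nabla_xh,-\nabla_yh),$$

and call $g$ the coupling part and $h$ the zero-sum part. The symbols $O,\Omega,\Theta$ hide absolute constants only.

### 2.2 Problem classes

**Assumption 1 (Zero-sum part).** The function $h$ is $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, with $\mu,\nu>0$. There are constants $L_x\ge\mu$, $L_y\ge\nu$ and $L_{xy}\ge0$ such that, on $Z$,

$$\begin{aligned}\|\nabla_xh(z)-\nabla_xh(z')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yh(z)-\nabla_yh(z')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.\end{aligned}$$

**Assumption 2 (Coupling part).** The function $g$ is jointly convex and $\nabla g$ is $\delta$-Lipschitz.

The operator $\mathcal F$ is then strongly monotone, so there is a unique Nash equilibrium $z^*$. The strongly monotone $\delta$-near-zero-sum games of Luo et al. satisfy these assumptions with $L_x=L_y=L_{xy}=L\ge\delta$. Define

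$$a=\frac{L_x}{\mu},\quad b=\frac{L_{xy}}{\sqrt{\mu\nu}},\quad c=\frac{L_y}{\nu},\quad d=\frac{\delta}{\min\{\mu,\nu\}},\quad \mathcal K=\sqrt a+b+\sqrt b\,(ac)^{1/4}.$$

We label the players so that $a\ge c$.

The *weighted squared distance* of $z$ is $\mu\|x-x^*\|^2+\nu\|y-y^*\|^2$. We are given $z_0\in Z$ for which it is at most $R^2$. For $0<\varepsilon\le R^2/2$, an *$\varepsilon$-solution* is a random point of $Z$ for which its expectation is at most $\varepsilon$.

### 2.3 Previous results

**Proposition 1 (Luo et al., 2025, Theorem 1).** *Let the utilities be $L$-smooth, let $\mu\le\nu$, and let $Z$ have diameter at most $D$. A point with $\|z-z^*\|^2\le\varepsilon'$ can be found with*

$$O\left(\Big(\frac L{\sqrt{\mu\nu}}+\frac L\mu\min\Big\{1,\sqrt{\tfrac{\delta}{\mu+\nu}}\Big\}\Big)\log\frac{LD^2}{\mu\varepsilon'}\,\log\frac{D^2}{\varepsilon'}\right)$$

*exact gradient queries.*

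The unconstrained zero-sum case with exact gradients was settled recently. We state the result after rescaling the variables.

**Proposition 2 (Podlipnova et al., 2026, Theorem 2.4 and Corollary 2.5).** *Consider unconstrained games with $g=0$ and exact gradients. An $\varepsilon$-solution can be found with $O(\mathcal K\log(R^2/\varepsilon))$ queries. Conversely, let $a\ge4$ and $0<\rho\le R/2$. Any randomized algorithm that reduces the weighted distance from $R$ to $\rho$ with probability $2/3$ on all such games needs $\Omega(\mathcal K\log(R/\rho))$ queries.*

With noisy gradients, the following is known.

- For general monotone games, variational inequality methods have a deterministic term proportional to $L/\min\{\mu,\nu\}$ (Kotsalis et al., 2022).
- For zero-sum games with one smoothness constant and one common variance, Lan and Li (2023) are optimal up to logarithmic factors.
- For zero-sum games, Zhang et al. (2024) separate the two variances, but their deterministic term is proportional to $a+b+c$.
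- Podlipnova et al. (2026) allow noise in separable terms, while the interaction between the players is evaluated exactly.

### 2.4 The stochastic problem class

**Assumption 3 (Noisy gradients).** A query to $g$ or $h$ at a point of $Z$ returns an estimate of its gradient. Given the past, the estimate is unbiased, its $x$-component has variance at most $\sigma_1^2$, and its $y$-component has variance at most $\sigma_2^2$.

Here variance means the expected squared norm of the error. Such estimates of $\nabla u_1$ and $\nabla u_2$ yield such estimates of $\nabla g$ and $\nabla h$. We put

$$s_1=\frac{\sigma_1^2}{\mu\varepsilon},\qquad s_2=\frac{\sigma_2^2}{\nu\varepsilon},\qquad \mathcal M=(a^2b^2s_2)^{1/5}.$$

## 3 Algorithm and convergence analysis

### 3.1 Algorithm

Solving subproblems to high accuracy is expensive under noise. Our subroutines instead return affine lower models, and these models are passed on to later subproblems.

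**Normalization.** Replace $x$ by $\sqrt\mu\,x$ and $y$ by $\sqrt\nu\,y$, so that the weighted distance becomes Euclidean. In the new variables let

$$\psi(z)=\tfrac12\|z\|^2,\qquad H(z,z')=h(x,y')-\tfrac12\|x\|^2+\tfrac12\|y'\|^2 .$$

In the analysis, a convex function is *$\beta$-smooth* if $f(w)\le f(z)+\langle\nabla f(z),w-z\rangle+\frac\beta2\|w-z\|^2$ on $Z$. Besides Lipschitz continuity of the gradients, we use only four properties.

- **(P1)** $g$ is convex and $d$-smooth.
- **(P2)** $H$ has *type* $(a,b,c)$. This means that $H(\cdot,z)$ is convex and $a$-smooth, $-H(z,\cdot)$ is convex and $c$-smooth, and
$$|H(w,z)-H(w',z)-H(w,z')+H(w',z')|\le b\|w-w'\|\|z-z'\|.$$
- **(P3)** $\mathcal F(z)=z+\nabla g(z)+\nabla_1H(z,z)-\nabla_2H(z,z)$.
- **(P4)** The estimates of $\nabla_1H$, $\nabla_2H$ and $\nabla g$ are unbiased, with variances at most $\sigma_+^2$, $\sigma_-^2$ and $\sigma_+^2+\sigma_-^2$. Here $\sigma_+^2=\varepsilon s_1$ and $\sigma_-^2=\varepsilon s_2$.

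**Subproblems and certificates.** Call a function *simple* if it is a nonnegative multiple of $\psi$ plus an affine function. All minima below are over $Z$. A *subproblem* consists of:

- a list of smooth convex functions $f_i$;
- possibly a function $H$ of some type $(a,b,c)$ with $a\ge c>0$;
- a pair $(\chi,P)$ of simple functions, where $P$ is $\lambda$-strongly convex for a given *modulus* $\lambda\in(0,1]$.

Its *parts* are the functions

$$\Phi^i_z(w)=f_i(w)-f_i(z),\qquad \Phi^+_z(w)=H(w,z)-H(z,z),\qquad \Phi^-_z(w)=H(z,z)-H(z,w),$$

each convex in $w$. There will never be more than three parts. Dropping a superscript denotes the sum over all parts.

**Definition (Solver).** A *solver of noise level $W$* returns a point $\hat z\in Z$ and an affine function $\ell^i$ for each part, including $i=\pm$. We require random affine functions $\xi^i$ and a random number $e$ such that

$$\ell^i\le\Phi^i_{\hat z}+\xi^i\quad\text{on }Z,\tag{C1}$$

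$$\min(P+\chi+\ell)\ge\min P+\chi(\hat z)-e,\tag{C2}$$

$$\mathbb E\,\xi^i=0,\qquad \mathbb E\|\nabla\xi^i\|^2\le W,\qquad \mathbb E\,e\le W.\tag{C3}$$

The expectations are conditional on everything before the call. The algorithm computes only the slopes of the $\ell^i$. Their additive constants are fixed in the analysis.

If there are no parts, $\hat z=\arg\min(P+\chi)$ is a solver of noise level $0$, and it costs one projection. We reach this case through three reductions. In each of them, $p=\arg\min P$.

**Linearize$(I)$.** Let $I$ index one or two of the convex functions. For $i\in I$, let $t_i$ be the tangent of $f_i$ at $p$, with the gradient replaced by a minibatch estimate. Remove these functions, and solve what remains with the pair $(\chi+\sum_It_i+P/2,\ P/2)$ and modulus $\lambda/2$. Return its output together with $\ell^i=t_i+\text{const}$ for $i\in I$.

**Freeze.** Solve two subproblems that contain no $H$, both with modulus $\lambda/8$.

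1. Use the functions $f_i$, $H(\cdot,p)$, $-H(p,\cdot)$ and the pair $(\chi+P/8,\ P/8)$. Call the resulting point $\hat z$.
2. Use the functions $f_i$, $H(\cdot,\hat z)$, $-H(\hat z,\cdot)$ and the pair $(\chi+P/2,\ P/2)$.

Return $\hat z$ and, up to constants, the affine functions of the second call.

**Split$(T)$.** Cut $\{1,\dots,T\}$ into consecutive blocks of length $Q=\min\{T,\lfloor\sqrt{a/c}\rfloor\}$, where the last block may be shorter. Let $j=j(k)$ be the position of $k$ in its block, and let $\mathcal E$ be the set of last indices of blocks. Put

$$A_k=k^2/T^2,\qquad \alpha_k=A_k-A_{k-1},\qquad B_k=A_k-A_{k-j}.$$

Start from $P_0=P$. For $k=1,\dots,T$, define

$$\bar z_k(w)=\frac{\sum_{l<k}\alpha_lz_l+\alpha_kw}{A_k},\qquad \tilde z_k(w)=\frac{\sum_{k-j<l<k}\alpha_lz_l+\alpha_kw}{B_k},$$

$$f_{i,k}(w)=A_kf_i(\bar z_k(w)),\qquad H_k(w,z)=B_kH(\tilde z_k(w),z),\qquad \chi_k=\alpha_k\chi-q_k .$$

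Here $q_k=\ell^-_{k-1}$ if $j>1$, and $q_k=0$ if $j=1$. Solve the subproblem with the functions $f_{i,k}$ and $H_k$, the pair $(\chi_k+P_{k-1}/3,\ P_{k-1}/3)$, and modulus $\lambda/3$. Call the output $z_k,\ell^i_k$, and set $P_k=P_{k-1}+\chi_k+\ell_k$.

Return $\hat z=\sum_k\alpha_kz_k$. Up to constants, return $\ell^-=\sum_{k\in\mathcal E}\ell^-_k$, and $\ell^i=\sum_k\ell^i_k$ for the other parts. If there is no $H$, omit the blocks and take $q_k=0$.

Only the first argument of $H$ is averaged. The term $q_k$ makes this possible by recycling the previous model of the second argument. Long blocks accelerate Player 1, but they amplify the noise of Player 2.

**Algorithm description.** We combine the reductions in two ways.

- *Eliminate$(I)$* runs Split with $T=\max\{1,\lceil\sqrt{48d_I/\lambda}\rceil\}$, where $d_I$ is the total smoothness of the functions in $I$. It applies Linearize$(I)$ to each resulting subproblem.
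- *Decouple* runs Split with $T=\max\{1,\lceil288b/\lambda\rceil\}$ and applies Freeze to each resulting subproblem.

The convex functions form at most two *groups*: the function descended from $g$, and the pair descended from $H$ through Freeze. The recursive procedure *Solve* uses the first applicable rule below, with the constants of the current subproblem as given by Lemma 9.

1. If $H$ and $g$ are both present and $\sqrt d<b$, eliminate $g$.
2. If $H$ is present, decouple.
3. If some group is present, eliminate a group of least total smoothness.
4. Return $\arg\min(P+\chi)$.

> **Algorithm 1: Stochastic Certificate Recycling**
>
> Set $P_0=\frac12\|\cdot-z_0\|^2$ and $J=\lceil\log_2(2R^2/\varepsilon)\rceil$. For $t=0,\dots,J-1$:
>
> 1. Set $W_t=\frac\varepsilon8(3/2)^{J-1-t}$.
> 2. Let $\rho_t$ be the point of $[1,a/c]$ nearest to $(\sqrt{ab}\,W_t/\sigma_-^2)^{4/5}$. If $\sigma_-=0$, take $\rho_t=a/c$.
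> 3. Run Solve on $g$, $H$ and the pair $(\psi,P_t)$, with modulus $1$ and noise level $W_t$. Treat $H$ as having type $(a,b,a/\rho_t)$. Let $\ell_t$ be the sum of the returned affine functions.
> 4. Set $P_{t+1}=\frac12(P_t+\psi+\ell_t)$.
>
> Output $\arg\min P_J$.

The minibatch sizes that achieve noise level $W_t$ are given in the proof of Lemma 5.

### 3.2 Convergence analysis

All proofs are in Appendix B. The potential is $V_t=P_t(z^*)-\min P_t$.

**Lemma 3 (Descent lemma).** *Algorithm 1 satisfies $\mathbb EV_{t+1}\le\frac12(\mathbb EV_t+W_t)$.*

**Lemma 4 (Outer loop convergence).** *The output of Algorithm 1 is an $\varepsilon$-solution.*

**Lemma 5 (Inner loop complexity).** *Assume (P1), (P2) and (P4), with $a\ge c\ge1$ and modulus $1$. For every $W>0$ there are minibatch sizes for which Solve is a solver of noise level $W$, and its numbers of queries to $g$ and $H$ are respectively*

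$$O\Big(1+\sqrt d+\frac{\sigma_+^2+\sigma_-^2}{W}\Big)\qquad\text{and}\qquad O\Big(\mathcal K+\frac{\sigma_+^2+(a/c)\,\sigma_-^2}{W}\Big).$$

Overestimating $c$ raises $\mathcal K$ and lowers the cost of the noise. The parameter $\rho_t$ balances these two effects.

**Theorem 1 (Main theoretical result).** *Under Assumptions 1–3, Algorithm 1 finds an $\varepsilon$-solution with*

$$N_h=O\Big(\mathcal K\log\frac{R^2}\varepsilon+s_1+s_2+\mathcal M\Big)\ \text{ queries to }h$$

*and*

$$N_g=O\Big((1+\sqrt d)\log\frac{R^2}\varepsilon+s_1+s_2\Big)\ \text{ queries to }g.$$

**Remark 1 (Comparison with Proposition 1).** For $L$-smooth utilities and $\mu\le\nu$, both $\mathcal K$ and $1+\sqrt d$ are $O(L/\sqrt{\mu\nu})$. This gives the bound in the abstract. Taking $\varepsilon=\mu\varepsilon'$ and $R^2=\nu D^2$, we obtain $\mathbb E\|z-z^*\|^2\le\varepsilon'$ in the original norm with

$$O\left(\frac L{\sqrt{\mu\nu}}\log\frac{\nu D^2}{\mu\varepsilon'}+\frac{\sigma_1^2}{\mu^2\varepsilon'}+\frac{\sigma_2^2}{\mu\nu\varepsilon'}+\Big(\frac{L^4\sigma_2^2}{\mu^4\nu^2\varepsilon'}\Big)^{1/5}\right)$$

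queries. With exact gradients, the algorithm is deterministic and only the first term remains.

**Remark 2 (When the new term disappears).** The weighted AM–GM inequality gives $\mathcal M\le\mathcal K+(a/c)s_2$. If $L_x=L_y$ and $\sigma_2\le\sigma_1$, then $(a/c)s_2\le s_1$, so $\mathcal M$ can be dropped. In the setting of Lan and Li (2023), Theorem 1 therefore has no extra logarithmic factor, and it also covers $\delta>0$.

### 3.3 A matching lower bound

We allow any randomized algorithm with a fixed budget of queries in $Z$. No span condition is imposed. The algorithm must work in all dimensions.

**Proposition 6.** *Let $a\ge4$, $b\ge48$, $\mathcal M\ge10b$, $\sigma_1>0$ and $\varepsilon\le R^2/256$. Finding an $\varepsilon$-solution requires $\Omega(\mathcal M)$ queries to $h$, even if $g=0$ and $Z$ is compact.*

**Theorem 2 (Lower bound).** *Let $a\ge4$, $\sigma_1>0$ and $\varepsilon\le R^2/256$. For every $\delta\ge0$, an algorithm that finds an $\varepsilon$-solution of every game satisfying Assumptions 1–3 makes*

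$$\Omega\Big(\mathcal K\log\frac{R^2}\varepsilon+s_1+s_2+\mathcal M\Big)$$

*queries to $h$.*

Blockwise constants equal to $L/2$ imply $L$-smoothness. The rate in the abstract is therefore optimal for $\mu\le\nu\le L/8$, under the same conditions on $\sigma_1$ and $\varepsilon$.

**Remark 3 (The costs do not add).** Let $\kappa=L/\mu$, $\nu=L/8$, $R^2=256\varepsilon$ and $s_1=s_2=\sqrt\kappa$. The deterministic cost and both estimation costs are $\Theta(\kappa^{1/2})$. The true complexity is $\Theta(\kappa^{7/10})$.

**Technical novelty.** The upper bound tracks how noise passes through recycled affine models, and uses the block length to trade acceleration against variance. The lower bound uses a game in which Player 2 controls shortcuts along a long chain of Player 1. The gradient that reveals a shortcut saturates, so noise can hide it.

## 4 Application example

Luo et al. (2025) leave games with more than two players for future work. Since our analysis uses only (P1)–(P4), it covers the following class.

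**Example 1 (Multiplayer near-zero-sum games).** Let Player $i\in\{1,\dots,n\}$ maximize

$$u_i(z)=-g(z)-h_i(z)-\tfrac{\mu_i}2\|z_i\|^2$$

over a closed convex set, where $0<\mu_1\le\dots\le\mu_n$ and $g$ satisfies Assumption 2. Assume that $\sum_ih_i=0$, and that each $h_i$ is differentiable, convex in $z_i$ and concave in $z_{-i}$. Define

$$H(w,z)=\tfrac12\Big[h_1(w_1,z_{-1})-\sum_{i\ge2}h_i(z_i,w_{-i})\Big].$$

This function is convex–concave and does not depend on $z_1$. Padding partial gradients with zeros and using $\sum_i\nabla h_i=0$, we get

$$\nabla_1H(z,z)-\nabla_2H(z,z)=\tfrac12\sum_i(\nabla_ih_i-\nabla_{-i}h_i)(z)=\sum_i\nabla_ih_i(z).$$

Hence (P3) holds after rescaling each $z_i$ by $\sqrt{\mu_i}$.

Suppose that $\nabla H$ is $L$-Lipschitz in the original variables, with $L\ge\max\{\delta,\mu_2\}$. After rescaling, $H$ has type $(L/\mu_1,\ L/\sqrt{\mu_1\mu_2},\ L/\mu_2)$, and $d=\delta/\mu_1$. Suppose also that the $i$-th blocks of the estimates of $\nabla g$, $\nabla_1H$ and $\nabla_2H$ have variance at most $\sigma_i^2$. Then (P4) holds with $\sigma_+^2=\sum_i\sigma_i^2/\mu_i$ and $\sigma_-^2=\sum_{i\ge2}\sigma_i^2/\mu_i$.

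Algorithm 1 thus achieves $\mathbb E\sum_i\mu_i\|z_i-z_i^*\|^2\le\varepsilon$ with

$$O\left(\frac L{\sqrt{\mu_1\mu_2}}\log\frac{R^2}\varepsilon+\sum_i\frac{\sigma_i^2}{\mu_i\varepsilon}+\Big(\frac{L^4}{\mu_1^3\mu_2}\sum_{i\ge2}\frac{\sigma_i^2}{\mu_i\varepsilon}\Big)^{1/5}\right)$$

queries to $g$ and to each $h_i$.

## 5 Conclusions, limitations, and future work

We determined the query complexity of strongly monotone near-zero-sum games with a separate noise level for each player. It contains a term of order $\varepsilon^{-1/5}$ that is neither a deterministic nor a statistical cost.

The work has three limitations. (a) The hard instance for $\mathcal M$ is high-dimensional and constrains Player 2 to a product of balls. We do not know whether this term is needed for unconstrained games. (b) The guarantees hold in expectation and require the problem constants to be known. (c) The absolute constants are large, and we report no experiments. An adaptive single-loop method with the same rate would be of practical interest.

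## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- E. Even-Dar, Y. Mansour, U. Nadav. On the convergence of regret minimization dynamics in concave games. *STOC*, 2009.
- S. Flåm, A. Antipin. Equilibrium programming using proximal-like algorithms. *Math. Program.*, 1997.
- I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
- G. Kotsalis, G. Lan, T. Li. Simple and optimal methods for stochastic variational inequalities, I. *SIAM J. Optim.*, 2022.
- D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
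- E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Anal.*, 1985.
- G. Lan, Y. Li. A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814, 2023.
- G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.
- T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.
- R. Luo, A. Rodomanov, S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- R. Luo, S. Stich, K. Chatterjee. Monotone near-zero-sum games: A generalization of convex-concave minimax. arXiv:2512.02690, 2025.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
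- I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.
- K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- X. Zhang, N. S. Aybat, M. Gürbüzbalaban. Robust accelerated primal-dual methods for computing saddle points. *SIAM J. Optim.*, 2024.

## A Related work

**Algorithmic ideas.** The decomposition into $g$ and $h$, the linearization of $g$, and the gap function behind $\Phi$ follow Luo et al. (2025). The quantity $\mathcal K$, and a short recursion of asymmetric accelerated steps attaining it with exact gradients, appear in Podlipnova et al. (2026). Acceleration of one player only appears earlier in Thekumparampil et al. (2019).

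Our certificates combine estimate functions (Nesterov, 2005) with accuracy certificates (Nemirovski et al., 2010). On convex functions, Split is a contracting proximal scheme (Doikov & Nesterov, 2020), and nesting it is a form of sliding (Lan & Ouyang, 2022). Freeze is an extragradient step for bifunctions (Flåm & Antipin, 1997). Luo, Rodomanov and Stich (2026) also decouple players by freezing the opponent. Fomin and Gasnikov (2026) reuse lower models between inner problems in a different setting.

**Multiplayer games.** Representing a monotone operator by a saddle function on $Z\times Z$ goes back to Krauss (1985). The conditions in Example 1 are of the kind that define socially concave games (Even-Dar et al., 2009).

**Lower bounds.** We use random embeddings as in Woodworth and Srebro (2016), and random masking of new coordinates as in Arjevani et al. (2023). Podlipnova et al. (2026) use a chain with nonlinear long-range links for their bound with exact gradients. Their mixed term needs curvature for both players, whereas our links are linear in $y$ and are hidden by noise.

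## B Proof details

### B.1 Proofs for the reductions in Section 3.1

All points and slopes are obtained from the oracle errors by finitely many Lipschitz operations, so they are square integrable. The other quantities grow at most quadratically in these, so all expectations below exist. We repeatedly use $P(w)\ge\min P+\frac\lambda2\|w-p\|^2$ for $w\in Z$.

**Lemma 7 (Linearize).** *Let $d_I\le\lambda/4$. Suppose that the gradient estimates have variances at most $v_i$ and that the inner call has noise level $W'$. Then Linearize has noise level $W'+\frac4\lambda\sum_Iv_i$.*

*Proof.* For $i\in I$, let $\zeta_i$ be the error of the gradient estimate. Put $\ell^i=t_i-f_i(\hat z)$ and $\xi^i=\langle\zeta_i,\cdot-p\rangle$. Convexity gives (C1). The other parts inherit (C1) from the inner call.

Let $\zeta=\sum_I\zeta_i$ and $\rho=\|\hat z-p\|$. The inner inequality (C2), with error $e'$, and smoothness give

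$$\begin{aligned}\min(P+\chi+\ell)&\ge\tfrac12\min P+\tfrac12P(\hat z)+\chi(\hat z)+\sum_I\big(t_i(\hat z)-f_i(\hat z)\big)-e'\\&\ge\min P+\chi(\hat z)+\tfrac\lambda4\rho^2-\tfrac\lambda8\rho^2-\|\zeta\|\rho-e'.\end{aligned}$$

Thus (C2) holds with $e=e'+2\|\zeta\|^2/\lambda$. Since $|I|\le2$, we have $\mathbb E\|\zeta\|^2\le2\sum_Iv_i$, and (C3) follows. ∎

**Lemma 8 (Freeze).** *Let $b\le\lambda/48$, and let the two calls have noise levels $W_1$ and $W_2$. Then Freeze has noise level $\frac{24}\lambda(W_1+W_2)$.*

*Proof.* We may assume $\min P=0$. Let $\xi_1$ be the sum of the noise functions of the first call. Its conditions (C1) and (C2) give, for all $w\in Z$,

$$\Phi_p(w)-\Phi_p(\hat z)+\xi_1(w)+\chi(w)+\tfrac14P(w)\ge\chi(\hat z)+\tfrac18P(\hat z)-e_1.\tag{1}$$

The second call returns a point $z'$ and affine functions $\ell_2^i\le\Phi^i_{\hat z}-\Phi^i_{\hat z}(z')+\xi_2^i$. Put $\ell^i=\ell_2^i+\Phi^i_{\hat z}(z')$ and $\xi^i=\xi_2^i$. Then (C1) holds, and

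$$\min(P+\chi+\ell)\ge\Phi_{\hat z}(z')+\chi(z')+\tfrac12P(z')-e_2.\tag{2}$$

Let $\rho=\|\hat z-p\|$ and $\rho'=\|z'-p\|$. Two applications of the inequality in (P2) give

$$\Phi_{\hat z}(z')-\Phi_p(z')+\Phi_p(\hat z)\ge-2b(\rho+\rho')\rho\ge-b(3\rho^2+\rho'^2).$$

Combining this with (2), and with (1) at $w=z'$, yields

$$\begin{aligned}\min(P+\chi+\ell)&\ge\chi(\hat z)+\tfrac\lambda{16}\rho^2+\tfrac\lambda8\rho'^2-b(3\rho^2+\rho'^2)-\xi_1(z')-e_1-e_2\\&\ge\chi(\hat z)+\tfrac\lambda{10}\rho'^2-\|\nabla\xi_1\|\rho'-\xi_1(p)-e_1-e_2 .\end{aligned}$$

So (C2) holds with $e=e_1+e_2+\xi_1(p)+\frac5{2\lambda}\|\nabla\xi_1\|^2$. The point $p$ is known before the first call, so $\mathbb E\xi_1(p)=0$. There are at most three parts, so $\mathbb E\|\nabla\xi_1\|^2\le9W_1$. This gives (C3). ∎

**Lemma 9 (Split).** *If $f_i$ is $d_i$-smooth, then $f_{i,k}$ is $4d_i/T^2$-smooth. The function $H_k$ has type*

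$$(a_k,b_k,c_k)=\Big(\frac{4a}{Tj},\ \frac{2b}T,\ \frac{2cj}T\Big),\qquad\text{and}\quad a_k\ge c_k.$$

*If the calls have noise levels $W_k$, then Split has noise level $\frac4\lambda\sum_kW_k$.*

*Proof.* **Constants.** The function $f_{i,k}$ is $d_i\alpha_k^2/A_k$-smooth, and $H_k$ has type $(a\alpha_k^2/B_k,\ b\alpha_k,\ cB_k)$. The stated constants follow from $\alpha_k\le2k/T^2$ and

$$\frac{jk}{T^2}\le B_k=\frac{j(2k-j)}{T^2}\le\frac{2j}T.$$

Also $a_k/c_k=2a/(cj^2)\ge2$, because $j\le\sqrt{a/c}$.

**Condition (C1).** Write $\bar z_k=\bar z_k(z_k)$ and $\tilde z_k=\tilde z_k(z_k)$. For a part coming from $f_i$, convexity gives

$$\ell_k^i(w)\le\alpha_kf_i(w)+A_{k-1}f_i(\bar z_{k-1})-A_kf_i(\bar z_k)+\xi_k^i(w).$$

Summing over $k$ proves (C1) for $\ell^i=\sum_k\ell_k^i$ and $\xi^i=\sum_k\xi_k^i$.

Now put $\theta_k=B_kH(\tilde z_k,z_k)$. For $j>1$ we have $B_k=B_{k-1}+\alpha_k$, and hence

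$$\begin{aligned}\ell_k^+(w)&\le\alpha_kH(w,z_k)+B_{k-1}H(\tilde z_{k-1},z_k)-\theta_k+\xi_k^+(w),\\ q_k(z_k)&\le\theta_{k-1}-B_{k-1}H(\tilde z_{k-1},z_k)+\xi_{k-1}^-(z_k).\end{aligned}$$

The terms containing $B_{k-1}$ cancel when the two lines are added. For $j=1$, the first line holds without that term, and $q_k=0$. Define

$$\theta=\sum_{k\in\mathcal E}\theta_k,\qquad \Xi=\sum_{k\notin\mathcal E}\xi_k^-(z_{k+1}),\qquad \xi^+=\sum_k\xi_k^+,\qquad \xi^-=\sum_{k\in\mathcal E}\xi_k^- .$$

Summing over $k$ and using concavity of $H(w,\cdot)$, we get

$$\ell^+:=\sum_k\big(\ell_k^++q_k(z_k)\big)-\Xi+\theta-H(\hat z,\hat z)\le\Phi_{\hat z}^++\xi^+ .$$

Next, $\ell_k^-\le\theta_k-B_kH(\tilde z_k,\cdot)+\xi_k^-$. We have $\sum_{\mathcal E}B_k=1$ and $\sum_{\mathcal E}B_k\tilde z_k=\hat z$. Convexity of $H(\cdot,w)$ therefore gives

$$\ell^-:=\sum_{k\in\mathcal E}\ell_k^--\theta+H(\hat z,\hat z)\le\Phi_{\hat z}^-+\xi^- .$$

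If there is no $H$, we set $\Xi=0$ and omit the terms $\xi_k^-$ below.

**Condition (C2).** The definitions give

$$P+\chi+\ell=P_T+\sum_kq_k(z_k)-\Xi .\tag{3}$$

Each $P_k$ is $\lambda$-strongly convex. Let $p_k$ be its minimizer. Evaluate (C2) for call $k$ at $p_k$, and add $\frac13P_{k-1}(p_k)$ to both sides. This yields

$$\min P_k\ge\min P_{k-1}+\alpha_k\chi(z_k)-q_k(z_k)+\Sigma_k-e_k,$$

where $\Sigma_k=\frac\lambda6\big(\|z_k-p_{k-1}\|^2+\|p_k-p_{k-1}\|^2\big)$. Summing, and using (3) and convexity of $\chi$, we obtain

$$\min(P+\chi+\ell)\ge\min P+\chi(\hat z)+\sum_k\Sigma_k-\Xi-\sum_ke_k .$$

By the triangle inequality and Young's inequality,

$$\xi_k^-(z_{k+1})\le\xi_k^-(p_{k-1})+\tfrac3\lambda\|\nabla\xi_k^-\|^2+\tfrac\lambda6\big(\|z_{k+1}-p_k\|^2+\|p_k-p_{k-1}\|^2\big).$$

The last terms sum to at most $\sum_k\Sigma_k$. Thus (C2) holds with

$$e=\sum_ke_k+\sum_{k\notin\mathcal E}\Big(\xi_k^-(p_{k-1})+\tfrac3\lambda\|\nabla\xi_k^-\|^2\Big).$$

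**Condition (C3).** The point $p_{k-1}$ is known before call $k$, so $\mathbb E\xi_k^-(p_{k-1})=0$. Hence $\mathbb Ee\le\frac4\lambda\sum_kW_k$. Each $\xi^i$ is a sum of martingale differences. It has mean zero, and $\mathbb E\|\nabla\xi^i\|^2\le\sum_kW_k$. ∎

### B.2 Proofs for the results in Section 3.2

*Proof of Lemma 3.* By (P3), the convex function $\Phi_{z^*}+\psi$ has gradient $\mathcal F(z^*)$ at $z^*$. The equilibrium conditions therefore say that $z^*$ minimizes it over $Z$. Since $\Phi_z(w)=-\Phi_w(z)$, we get

$$\Phi_z(z^*)+\psi(z^*)-\psi(z)\le0\qquad\text{for all }z\in Z.$$

Let $\hat z$ be the point returned in round $t$. By (C2) and then (C1),

$$2V_{t+1}\le V_t+\psi(z^*)+\ell_t(z^*)-\psi(\hat z)+e\le V_t+\xi(z^*)+e .$$

Take expectations and use (C3). ∎

*Proof of Lemma 4.* We have $V_0\le R^2/2$. Lemma 3 gives

$$\mathbb EV_J\le2^{-J}\frac{R^2}2+\frac\varepsilon{16}\sum_{l\ge0}(3/4)^l\le\frac\varepsilon2 .$$

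Every $P_t$ is $1$-strongly convex, so the output $z$ satisfies $\|z-z^*\|^2\le2V_J$. ∎

*Proof of Lemma 5.* **Correctness.** By Lemma 9, the choices of $T$ in Eliminate and Decouple ensure the hypotheses of Lemmas 7 and 8 at modulus $\lambda/3$. Each path of the recursion contains one Decouple and two Eliminates. All moduli are therefore at least $1/(24\cdot6\cdot6)$. The recursion tree is deterministic. By Lemmas 7–9, Solve has noise level at most $C_0$ times the total variance of all its minibatch estimates, for an absolute constant $C_0$.

**Number of minibatches.** First consider a subproblem without $H$, whose groups have total smoothness $d_1\le d_2$. The first group is linearized $T_1=O(1+\sqrt{d_1})$ times. The second is linearized $T_1\cdot O(1+\sqrt{d_2}/T_1)=O(1+\sqrt{d_2})$ times. A single group obeys the first of these bounds.

Next consider a Split with $H$ present. It has at most $2T/Q$ blocks, so

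$$\sum_k(\sqrt{a_k}+\sqrt{c_k})\le8\sqrt{aT/Q}+\sqrt{2cQT}=O\big(\sqrt a+\sqrt T(ac)^{1/4}\big).\tag{4}$$

Suppose that a subproblem starts with Decouple, so $T=O(1+b)$. By (4) and $c\le a$, the number of minibatches for $H$ is

$$O\Big(\sum_k\big(1+\sqrt{a_k+c_k}\big)\Big)=O\big(1+\sqrt a+b+\sqrt b(ac)^{1/4}\big).\tag{5}$$

If $g$ is present, then $b\le\sqrt d$, and $g$ needs $T\cdot O(1+\sqrt d/T)=O(1+\sqrt d)$ minibatches.

Otherwise Solve starts by eliminating $g$, and $\sqrt d<b$. This takes $T=O(1+\sqrt d)=O(1+b)$ minibatches for $g$. Apply (5) to each of the $T$ remaining subproblems. We have $b_k=2b/T$ and $a_kc_k=8ac/T^2$. With (4), the total for $H$ is

$$O\big(T+\sqrt a+\sqrt T(ac)^{1/4}+b+\sqrt b(ac)^{1/4}\big)=O(\mathcal K).$$

**Minibatch sizes.** Every required gradient equals a deterministic weight $\omega>0$ times one of $\nabla g$, $\nabla_1H$, $-\nabla_2H$ at a known feasible point. Split multiplies the weights of convex functions and of $\nabla_1H$ by $\alpha_k$, and these factors sum to $1$. It multiplies the weight of $\nabla_2H$ by $B_k$. Freeze doubles all total weights.

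The total weights for $\nabla g$ and for $\nabla_1H$ are therefore at most $2$. For $\nabla_2H$, a recursion starting with Decouple has total weight $2\sum_kB_k\le4Q\le4\sqrt{a/c}$. A recursion starting with Eliminate has total weight at most

$$\sum_kB_k\cdot4\sqrt{a_k/c_k}\le\sum_k\frac{2j}T\cdot\frac{4\sqrt{2a/c}}j\le12\sqrt{a/c}.$$

For each of the three kinds of gradient, let $\bar\omega$ be this bound on the total weight, and let $\sigma^2$ be the variance bound in (P4). Put $\eta=W/(3C_0)$. For a gradient of weight $\omega$, average $\max\{1,\lceil\omega\bar\omega\sigma^2/\eta\rceil\}$ queries.

The resulting estimate has variance at most $\eta\omega/\bar\omega$. The total variance is thus at most $3\eta$, as required. For each kind, the number of queries exceeds the number of minibatches by at most $\bar\omega^2\sigma^2/\eta$. ∎

*Proof of Theorem 1.* Since $a\ge a/\rho_t\ge c$, the type declared in round $t$ is valid. Lemmas 4 and 5 give correctness.

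Put $s=\sigma_-^2/W_t$. By Lemma 5, round $t$ makes

$$O\big(\sqrt a+b+\sigma_+^2/W_t+\sqrt{ab}\,\rho_t^{-1/4}+\rho_ts\big)$$

queries to $h$. If $s=0$, the last two terms sum to $\sqrt b(ac)^{1/4}$. Otherwise let $\rho^*=(\sqrt{ab}/s)^{4/5}$.

- If $\rho^*\in[1,a/c]$, both terms equal $(a^2b^2s)^{1/5}$.
- If $\rho^*<1$, their sum is $\sqrt{ab}+s\le2s$.
- If $\rho^*>a/c$, their sum is at most $\sqrt b(ac)^{1/4}+(a^2b^2s)^{1/5}$.

The round therefore costs

$$O\Big(\mathcal K+\frac{\sigma_+^2+\sigma_-^2}{W_t}+\Big(\frac{a^2b^2\sigma_-^2}{W_t}\Big)^{1/5}\Big).$$

The sequence $W_t$ is geometric, so $\sum_tW_t^{-1}=O(\varepsilon^{-1})$ and $\sum_tW_t^{-1/5}=O(\varepsilon^{-1/5})$. Summing over the $J$ rounds bounds $N_h$. Summing the first count of Lemma 5 bounds $N_g$. ∎

### B.3 Proofs for the results in Section 3.3

We work in the normalized variables, with $g=0$ and $z_0=0$.

*Proof of Proposition 6.* Set

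$$n=4\Big\lfloor\frac b{48}\Big\rfloor,\qquad r=\Big\lfloor\frac{\mathcal M}{10b}\Big\rfloor,\qquad \gamma=\sqrt{\frac{64\varepsilon}n},\qquad \theta=\frac{8\gamma br^2}a .$$

Then $n\ge4$, $b/24\le n\le b/12$, $r\ge1$ and $nr\ge\mathcal M/480$. We show that $N\le nr/120$ queries do not suffice.

**Step 1: the game.** For $x\in\mathbb R^{nr}$ define

$$S(x)=\sum_{j<nr}(x_j-x_{j+1})^2,\qquad m_i(x)=\frac1{\sqrt r}\sum_{(i-1)r<j\le ir}x_j,\qquad \Delta_i=m_{i-1}-m_i\quad(2\le i\le n).$$

The linear functionals $m_1,\dots,m_n$ are orthonormal. By Cauchy–Schwarz,

$$S(x)\le4\|x\|^2,\qquad \sum_i\Delta_i(x)^2\le4\|x\|^2,\qquad \sum_i\Delta_i(x)^2\le\sum_{j\le(n-1)r}(x_j-x_{j+r})^2\le r^2S(x).\tag{6}$$

Let $\varphi(t)=\frac{b\theta}2\tanh(t/\theta)$. It satisfies

$$|\varphi|\le G:=\frac{4\gamma b^2r^2}a,\qquad |\varphi'|\le\frac b2,\qquad |\varphi''|\le\frac b{2\theta},\qquad |\varphi(t)|\ge\frac b4|t|\ \text{ for }|t|\le\theta .$$

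For $y=(y_2,\dots,y_n)\in[-\gamma,\gamma]^{n-1}$, put $h=\frac12\|x\|^2-\frac12\|y\|^2+h_0$, where

$$h_0(x,y)=\frac a{32}S(x)-n\gamma\,m_1(x)+\sum_{i=2}^ny_i\,\varphi(\Delta_i(x)).$$

The second derivative of $h_0(\cdot,y)$ in a direction $v$ is

$$\frac a{16}S(v)+\sum_iy_i\varphi''(\Delta_i(x))\,\Delta_i(v)^2 .$$

By (6), the sum has absolute value at most $\frac{\gamma br^2}{2\theta}S(v)=\frac a{16}S(v)$. So the second derivative lies in $[0,\frac a2\|v\|^2]$. The function $h_0$ is affine in $y$, and by (6) its mixed Hessian has norm at most $b$. Since $1+a/2\le a$ and $c\ge1$, the function $h$ satisfies Assumption 1.

**Step 2: the equilibrium is spread over the whole chain.** The equilibrium strategy $x^*$ minimizes

$$\Psi(x)=\tfrac12\|x\|^2+\tfrac a{32}S(x)-n\gamma\,m_1(x)+\sum_i\max_{|y_i|\le\gamma}\big(y_i\varphi(\Delta_i(x))-\tfrac12y_i^2\big).$$

Adding a constant to all coordinates changes neither $S$ nor any $\Delta_i$. Optimality in this direction gives $\sum_im_i(x^*)=n\gamma$. With $U=\sum_i|\Delta_i(x^*)|$, it follows that $\|x^*\|^2\ge n\gamma^2$ and $|m_i(x^*)-\gamma|\le U$ for all $i$.

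Each maximum in $\Psi$ is nonnegative and is at least $\gamma|\varphi(\Delta_i)|-\gamma^2/2$. By (6), $\frac a{32}S\ge\frac{\gamma b}{4\theta}\sum_i\Delta_i^2$. Considering $|t|\le\theta$ and $|t|\ge\theta$ separately gives

$$\frac{\gamma b}{4\theta}t^2+\gamma|\varphi(t)|\ge\frac{\gamma b}4|t|\qquad\text{for all }t.$$

Therefore

$$0=\Psi(0)\ge\Psi(x^*)\ge\frac{n\gamma^2}2+\frac{\gamma b}4U-\frac{n\gamma^2}2-n\gamma(\gamma+U).$$

Since $b/4\ge3n$, this gives $U\le\gamma/2$. The inequality $\Psi(x^*)\le0$ also gives $\frac12\|x^*\|^2\le n\gamma\,m_1(x^*)$. We conclude that

$$m_i(x^*)\ge\gamma/2\ \text{ for all }i,\qquad \|x^*\|^2\le3n\gamma^2.\tag{7}$$

**Step 3: hiding the coordinates.** Let $M$ be a large integer. Let $X$ be the ball of radius $\gamma\sqrt{3n}$ in $\mathbb R^M$, and let $Y$ be the product of $n-1$ balls of radius $\gamma$ in $\mathbb R^M$. All balls are centered at $0$.

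Draw a uniformly random orthonormal family $\mathbf e_1,\dots,\mathbf e_{nr}$, and independent uniform unit vectors $\mathbf e'_2,\dots,\mathbf e'_n$. A point $(\mathbf x,\mathbf y)\in X\times Y$ has *hidden coordinates* $x_j=\langle\mathbf e_j,\mathbf x\rangle$ and $y_i=\langle\mathbf e'_i,\mathbf y_i\rangle$. Consider the game with zero-sum part

$$\tfrac12\|\mathbf x\|^2-\tfrac12\|\mathbf y\|^2+h_0(x,y).$$

It satisfies Assumption 1. By (7), its equilibrium is $\mathbf x^*=\sum_jx_j^*\mathbf e_j$, $\mathbf y_i^*=y_i^*\mathbf e'_i$. The squared norm of this point is at most $4n\gamma^2=256\varepsilon\le R^2$.

**Step 4: the oracle.** Give $x_j$ and $\mathbf e_j$ the *position* $j$. Give $y_i$ and $\mathbf e'_i$ the position $ir$. Fix a small $\tau>0$.

For a query with hidden coordinates $z$, let $\pi$ be the least integer $\pi\ge r$ such that all coordinates at positions above $\pi$ have absolute value at most $\tau$. Let $z^\circ$ be $z$ with those coordinates set to zero. Write

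$$\nabla h_0(z)=q_0+q_1+q_2 .$$

Here $q_2=\nabla h_0(z)-\nabla h_0(z^\circ)$, the vector $q_1$ consists of the $y$-components of $\nabla h_0(z^\circ)$ at positions above $\pi$, and $q_0$ is the rest of $\nabla h_0(z^\circ)$. The formula for $h_0$ shows three things.

- The vector $q_0$ is supported on positions at most $\pi+1$, because $y_i^\circ\ne0$ implies $ir\le\pi$.
- The vector $q_1$ is supported on indices $i$ with $\pi<ir<\pi+2r$. There are at most two of these, so $\|q_1\|^2\le2G^2$.
- We have $\|q_2\|\le(a+b)\tau\sqrt{nr+n}$.

For each query, the oracle draws fresh independent Bernoulli variables $\beta$ and $\beta'$ with means $1/r$ and $1/(nr)$. It forms

$$q_0+r\beta\,q_1+nr\beta'\,q_2,$$

maps this vector to the ambient space along the hidden directions, and adds $(\mathbf x,-\mathbf y)$.

This estimate is unbiased. The term $q_1$ affects only the $y$-component. Since $\gamma^2\le1536\varepsilon/b$ and $r^5\le10^{-5}a^2s_2/b^3$, it contributes variance at most

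$$2G^2r=\frac{32\gamma^2b^4r^5}{a^2}\le\frac{\varepsilon s_2}2=\frac{\sigma_-^2}2 .$$

Both $\sigma_+$ and $\sigma_-$ are positive. Choose $\tau\le\gamma/(4\sqrt r)$ so small that $q_2$ contributes variance at most $\min\{\sigma_+^2,\sigma_-^2/2\}$. Then Assumption 3 holds, and $\tau$ does not depend on $M$.

**Step 5: progress is slow.** Fix the random seed of the algorithm and the coins of the $N$ queries, and suppose that every $\beta'_t$ is zero. Put $\pi_0=r$ and $\pi_t=\pi_{t-1}+1+2r\beta_t$. Regard the output as query $N+1$.

Consider an auxiliary run. In it, $q_0$ and $q_1$ for query $t$ are computed after setting all hidden coordinates at positions above $\pi_{t-1}$ to zero. By Step 4 and induction, query $t$ of this run is a function of the directions at positions at most $\pi_{t-1}$.

Given those directions, every other direction is uniform on the unit sphere of a subspace of dimension at least $M-nr$. The corresponding hidden coordinate of query $t$ thus has second moment at most $3n\gamma^2/(M-nr)$. Take $M$ large. By Markov's inequality and a union bound, with probability at least $0.9$ all these coordinates have absolute value at most $\tau$, for all $t\le N+1$. On that event, setting them to zero changes neither $\pi$ nor $z^\circ$. By induction, the auxiliary run then coincides with the true run.

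Now restore the randomness of the coins. Some $\beta'_t$ is nonzero with probability at most $N/(nr)\le0.1$. Moreover, $\mathbb E(\pi_N-r)=3N\le nr/40$. So $\pi_N\le r+nr/4\le nr/2$ with probability at least $0.9$.

With probability at least $0.7$, the output therefore has $|x_j|\le\tau$ for all $j>nr/2$. In that case $|m_i(x)|\le\gamma/4$ for all $i>n/2$, and (7) gives

$$\|\mathbf x-\mathbf x^*\|^2\ge\frac n2\cdot\frac{\gamma^2}{16}=2\varepsilon .$$

The expected error is at least $1.4\varepsilon$. The same bound then holds for some fixed choice of the directions. ∎

*Proof of Theorem 2.* It suffices to bound the number $N$ of queries from below by each term separately.

By Markov's inequality, an $\varepsilon$-solution is within distance $\sqrt{3\varepsilon}\le R/2$ of $z^*$ with probability at least $2/3$. Proposition 2 gives $N=\Omega(\mathcal K\log(R^2/\varepsilon))$.

Next, take $h=\frac12x^2-\frac12y^2-\vartheta x$ on $\mathbb R^2$, with $\vartheta=\pm3\sqrt\varepsilon$. Add Gaussian noise of variance $\sigma_+^2$ to $\partial_xh$. The two transcripts have Kullback–Leibler divergence at most $18N/s_1$. If $N\le s_1/36$, Pinsker's inequality bounds their total variation distance by $1/2$. For one of the two signs, the output is then at distance at least $3\sqrt\varepsilon$ from $x^*=\vartheta$ with probability at least $1/4$, so it is not an $\varepsilon$-solution. Hence $N=\Omega(s_1)$. The same argument in $y$ gives $N=\Omega(s_2)$.

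Finally, consider $\mathcal M$. If $\mathcal M<10b$, then $\mathcal M=O(\mathcal K)$. If $b<48$, then $\mathcal M=O(a^{2/5}s_2^{1/5})=O(\sqrt a+s_2)$. In both cases the bounds above imply $N=\Omega(\mathcal M)$. In the remaining case, Proposition 6 applies. ∎
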